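# Misaligned Features Can Be Erased, but Not Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for a misaligned labeling function is to perturb its active set, the features it uses on each sample. We ask whether such perturbations can be generated efficiently so that no trace of the function remains. For independent features a perfect perturbation always exists, by Reimer's inequality. We prove that computing it, even very roughly, can require $2^{\Omega(p)}$ queries in dimension $p$, which is optimal up to the constant in the exponent. Below this budget, a model that is useless on the target domain still recovers the label from almost all perturbed data. Assuming indistinguishability obfuscation and one-way functions, polynomial-time procedures fail even when given a circuit for the misaligned function. For procedures that learn from annotated samples, we also obtain an unconditional lower bound with a monotone function close to majority. The cause is that an active set can carry a watermark which survives every perturbation one can find.

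## 1 Introduction

A classifier that separates wolves from huskies by looking for snow will fail once the backgrounds change. Wang et al. (2022) formalize this with a human-aligned labeling function $f_h$ and a misaligned one $f_m$ that agree on the source domain. They propose to control the target error through the worst perturbation of the active set $\mathcal A(f_m,x)$. Because that search is expensive, they suggest stopping at the first changed prediction, or preparing perturbed data in advance.

The active set moves with the sample, so perturbing it can itself leave a trace. Take $f_m=x_1\vee x_2$ on two fair bits, and let the active set of a positive sample be its first 1. Resampling that bit produces $00,10,01,11$ with probabilities $\frac13,\frac16,\frac13,\frac16$. A negative sample, both of whose bits are active, becomes uniform. The label is therefore still partly visible.

This example can be repaired. Switch the active bit off with probability $\frac14$ at $11$, $\frac14$ at $10$ and $\frac12$ at $01$, and positive samples also become uniform. Notice that the correct treatment of $01$ depends on which bit is active at a different sample, $11$.

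In this paper we ask whether such a repair can be computed in high dimension. It always exists, but we show that finding it can take exponentially many queries to $f_m$. A procedure with fewer queries may leave the label almost perfectly readable.

## 2 Related Work

**Leakage through masks.** Jethani et al. (2021) and Rong et al. (2022) show that a sample-dependent mask can encode the label. The latter work is our closest precedent: it asks for an imputation that is both efficient and minimally revealing, and proposes an empirical one. Chang et al. (2021) use annotated masks to generate data against spurious features. Kumar et al. (2022) prove that concept removal based on probing classifiers can fail.

**Computational barriers.** Robust classification can be computationally hard (Bubeck et al., 2019), and adversarial examples can exist yet be hard to find (Garg et al., 2020). Hiding a bad perturbation does not suffice for our purpose, since the model must also be wrong on much of the target distribution. We borrow from generative watermarking the idea of drawing a secret vector from a large list, or from a pseudorandom code (Kuditipudi et al., 2023; Christ and Gunn, 2024). We also use punctured programs (Sahai and Waters, 2014) and a variant of the random monotone DNF of Talagrand (1996).

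**Relation to previous works.** The leakage results above concern particular methods. Ours cover every procedure within a resource bound, on instances where perfect erasure is possible. To our knowledge they are the first such bounds, and the first lower bounds for computing the coupling behind Reimer's inequality.

## 3 The Complexity of Erasing Misaligned Features

**Roadmap.** We fix a setting in which perfect erasure exists (Proposition 3.1). We then prove lower bounds for procedures that query $f_m$ (Theorem 3.2), hold a circuit for it (Theorem 3.3), or hold a subexponential amount of information about it (Theorem 3.4). All proofs are in the appendix.

### 3.1 Notations & Background

A sample is a pair $(y,x)$ with $y\in\{0,1\}$ and $x\in\Sigma^p$, where $\Sigma$ is finite. The bit $y$ is the human-aligned feature, so $f_h(y,x)=y$. The function $f_m$ is nonconstant and depends only on $x$. We assume:

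- **B1 (Independent target features).** Under $\mathbf P_t$, the bit $y$ is uniform and $x$ is drawn independently from a product measure $\mu$ with full support.
- **B2 (Misaligned source).** Under $\mathbf P_s$, the bit $y$ is uniform and $x\sim\mu(\cdot\mid f_m=y)$.

These imply Assumptions A2 and A4-1 of Wang et al. We do not impose their A3.

A set $A\subseteq[p]$ is a *certificate* at $x$ if $f_m$ is constant on the subcube $\{z:z_A=x_A\}$. An *active set* is a certificate of minimum size. This follows the verbal description of Wang et al., which differs from their displayed formula. Put
$$\mathcal Q(x,A)=\{z: z_i=x_i\text{ for all }i\notin A\}.$$
We write $\mathcal Q(x)$ when $A$ is the active set, with ties broken lexicographically unless stated otherwise.

Their discrepancy $c(\theta)$ is the fraction of training samples that a model $\theta$ classifies correctly, but misclassifies after some perturbation in $\mathcal Q(x)$. For fixed $\theta$, the expectation of $\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)$ is therefore
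$$R(\theta)=\mathbb E_{\mathbf P_s}\max_{z\in\mathcal Q(x)}|\theta(y,z)-y|.$$

Our benchmark follows directly from the theorems of Reimer (2000) and Strassen (1965), and we claim no novelty for it.

**Proposition 3.1.** *Under B1–B2 and any choice of active sets, there is a randomized map $x\mapsto z\in\mathcal Q(x)$ such that $(y,z)\sim\mathbf P_t$ when $(y,x)\sim\mathbf P_s$. In particular, $\epsilon_{\mathbf P_t}(\theta)\le R(\theta)$ for every $\theta$.*

One perturbed copy per sample, chosen without reference to any model, can thus turn source data into exact target data.

### 3.2 Lower Bounds with Access to the Misaligned Function

An *augmentation procedure* receives $n$ independent source samples with their active sets. It may adaptively query any point of $\Sigma^p$, learning the value of $f_m$ and all active sets there. It then attaches to each sample $(y,x)$ a list of *copies* $(y,z)$ with $z\in\mathcal Q(x)$.

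Its *budget* bounds the total number of samples, queries and copies. Computation and randomness are free. Let $\widehat R(\theta)$ be the fraction of samples for which $\theta$ errs on the sample or on at least one copy.

**Theorem 3.2 (The Watermark of the Active Set).** *For every $\varepsilon\in(0,\frac12)$ there is $\gamma>0$ with the following property. For all large $p\equiv1\pmod 4$, there are an i.i.d. measure $\mu$ on $\{0,1,\star\}^p$ and a random pair $(f_m,\theta)$ such that:*

1. *The model $\theta$ ignores $y$, so $\epsilon_{\mathbf P_t}(\theta)=\frac12$. Moreover, $\mu(\theta=1)\le e^{-\gamma p}$.*
2. *A positive source sample has a unique inclusion-minimal certificate with probability at least $1-\varepsilon$.*
3. *Every procedure with budget at most $e^{\gamma p}$ has $\mathbb E\,\widehat R(\theta)\le\varepsilon$.*

*Items 1 and 2 hold for every realization. The expectation in item 3 is over the pair, the samples and the procedure.*

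With $3^p$ queries one can read all of $f_m$ and implement Proposition 3.1, so the worst-case query complexity of erasure is $2^{\Theta(p)}$. By item 2, the difficulty is not caused by an unhelpful rule for breaking ties.

The construction uses many copies of the two-bit example. In the blocks equal to $11$, a secret vector decides which bit is inactive. These blocks are too numerous, so a procedure must edit many of them, and each edit exposes a coordinate of the secret. A perfect perturbation cancels the resulting correlation by editing the other blocks. That requires the remaining coordinates of the secret, which the queries do not reveal.

The obstacle persists when $f_m$ is given explicitly.

**Theorem 3.3.** *Assume one-way functions and indistinguishability obfuscation for all polynomial-size circuits, both secure against polynomial-size adversaries. Fix $\varepsilon\in(0,\frac12)$ and take $p,\mu$ as above. There are a model $\theta$ and a polynomial-time samplable distribution of circuits for $f_m$ satisfying items 1 and 2, with the following property. Every polynomial-size procedure given the circuit and one annotated source sample has $\mathbb E\,\widehat R(\theta)\le\varepsilon$ for all large $p$.*

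Here $\theta$ is a maximum of $2^{O(\sqrt p)}$ simple tests. We do not claim that it is efficiently computable.

### 3.3 A Lower Bound Close to Majority

In the preceding theorems, the event $f_m=1$ is exponentially rare in the target domain. For procedures that do not query $f_m$, we can dispense with this.

Let $M=e^{p^{0.1}}$. An *editor* is a deterministic map $\Phi$ sending each pair $(x,A)$ to a list of at most $M$ points of $\mathcal Q(x,A)$.

**Theorem 3.4.** *Let $p$ be large and even, let $\mu$ be uniform on $\{0,1\}^p$, and let $\mathfrak F$ be any family of at most $e^M$ editors. There are a monotone function $f_m$ and a Boolean function $g$ such that:*

1. *Both $f_m$ and $g$ agree with majority outside a set of measure $o(1)$.*
2. *For every $\Phi\in\mathfrak F$, with probability at least $1-e^{-p^{0.04}}$ over $x\sim\mu(\cdot\mid f_m=1)$, we have $g(z)=1$ for every active set $A$ at $x$ and every $z\in\Phi(x,A)\cup\{x\}$.*

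*The model $\theta(y,x)=y\wedge g(x)$ has target error $\frac14+o(1)$.*

Item 2 holds for all active sets at once, so even an annotator who cooperates with the editor cannot help.

Each positive active set consists of two halves that the editor cannot tell apart. To look like a negative sample, the input must lose many ones. Deletions from the first half are harmless, while deletions from the second leave a detectable deficit in a secret set of features.

### 3.4 In Comparison to Algorithmic Transport

Several existence theorems for product measures have efficient versions. These include concentration of measure (Etesami et al., 2020) and transport under coordinatewise costs, given suitable samplers (Beigi et al., 2025).

Reimer's inequality behaves differently. It guarantees a transport from $\mu(\cdot\mid f_m=1)$ to $\mu$ that changes only a certificate. Apply Theorem 3.2 with one sample and one copy. Given a positive sample, the output has $\theta=1$ with probability at least $1-2\varepsilon$, whereas $\mu(\theta=1)\le e^{-\gamma p}$. For every algorithm within the budget, there is thus an instance on which its output is at total variation distance at least $1-2\varepsilon-e^{-\gamma p}$ from $\mu$.

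## 4 Consequences for Methods That Counter Misaligned Features

### 4.1 Augmentation Prepared in Advance

In Theorem 3.4, let $\mathfrak F$ consist of all editors computed by programs of at most $M$ bits, with no time limit. Consider a pipeline that makes no queries to $f_m$ and whose code, pretrained weights and random seeds occupy at most $M/2$ bits. Run it on $n\le e^{p^{0.03}}$ annotated samples, with at most $M$ copies of each.

Once the seeds and the other samples are fixed, the pipeline acts on any one sample as an editor in $\mathfrak F$. Also, $y\wedge g$ never errs when $y=0$. By a union bound, with probability $1-o(1)$ this model fits the entire augmented dataset, exactly as $f_h$ does.

Exact worst-case training distinguishes these two models with probability $1-\delta$ from $O(\log(1/\delta))$ samples. Indeed, $R(f_h)=0$, while $R(y\wedge g)\ge\frac14-o(1)$ by Proposition 3.1.

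### 4.2 Estimating the Discrepancy by Search

Consider a search that treats each sample separately, tries points of $\mathcal Q(x)$, observes only predicted labels, and stops at the first error. Until it stops, every answer is $y$. Its trial points can therefore be listed without access to $\theta$, so it is an augmentation procedure.

On the instances of Theorem 3.2, any such search with budget $e^{\gamma p}$ reports at most $\varepsilon$ for $\widehat\epsilon_{\mathbf P_s}(\theta)+c(\theta)$ in expectation. The true expectation is at least $\frac12$.

## 5 Discussion

**The bounds concern perturbation of the active set.** The classification tasks themselves are easy, and resampling all of $x$ would solve them. Our results show that confining edits to the features used on each sample can make erasure exponentially harder.

**Richer access to the model is not covered.** A search that reads the weights or scores of $\theta$, or evaluates it outside $\mathcal Q(x)$, might learn the secret. Whether such a search can always attain the bound of Proposition 3.1 efficiently is open.

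**One combination remains open.** Theorem 3.2 allows queries but uses a rare event. Theorem 3.4 uses a nearly balanced function but allows no queries. We do not know the query complexity for balanced $f_m$.

**The results are asymptotic and worst-case.** We have not optimized the constants, and we make no empirical claim about natural data.

## 6 Conclusion

For independent features, editing the active set suffices in principle to remove a misaligned function completely. We showed that finding the edits can take exponentially many queries, and that cheaper procedures can leave the label readable. Knowing which features are misaligned is therefore not enough to erase them efficiently.

## A Proofs of the Theoretical Results

Asymptotic inequalities below are asserted for sufficiently large dimension. Tail bounds use Hoeffding (1963), including his version for sampling without replacement.

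### A.1 Proposition 3.1 and Proof

We use two published results.

- **Reimer.** For a product measure on a finite product space, $\mu(E\square B)\le\mu(E)\mu(B)$. Here $x\in E\square B$ if there are disjoint sets $I,J$ such that every point agreeing with $x$ on $I$ lies in $E$, and every point agreeing with $x$ on $J$ lies in $B$.
- **Strassen, finite form.** Distributions $\nu,\mu$ have a coupling supported on $\{(x,z):z\in\mathcal Q(x)\}$ if and only if $\nu(X)\le\mu(\bigcup_{x\in X}\mathcal Q(x))$ for every set $X$.

*Proof.* Fix $y$ and let $B=\{f_m=y\}$. For $X\subseteq B$, put $E=\bigcup_{x\in X}\mathcal Q(x)$. At each $x\in X$, the active set witnesses $B$ and its complement witnesses $E$. Thus $X\subseteq E\square B$, and $\mu(X\mid B)\le\mu(E)$.

Strassen's theorem couples $\mu(\cdot\mid B)$ with $\mu$. Using this coupling for each $y$ gives $(y,z)\sim\mathbf P_t$. Finally, $\epsilon_{\mathbf P_t}(\theta)=\mathbb E|\theta(y,z)-y|\le R(\theta)$. ∎

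### A.2 Lemma A.1 and Proof

Write $p=4k+1$ and set
$$\alpha=\varepsilon/8,\qquad\lambda=\alpha^2k,\qquad d=\lceil3\lambda\rceil.$$
Under $\mu$, each feature is $1$ with probability $\alpha$, is $\star$ with probability $k^{-2}$, and is $0$ otherwise. The features form $k$ *blocks* $(x_{j,+},x_{j,-})$ and $2k+1$ *guards*. We identify the signs $\pm$ with $\pm1$.

A block is *dead* if it contains no 1, and *full* if it contains no 0. A block that is neither equals $10$ or $01$, and is called *single*. Let $D(x)$ be the set of full blocks. Call $x$ *critical* if it has no dead block and $|D(x)|=d$. Let $L$ be the set of critical points containing no $\star$.

A *table* $v$ assigns a vector $v(D)\in\{\pm\}^D$ to each $d$-set $D\subseteq[k]$. Define $f_v$ as follows.

- If $x$ has a dead block or $|D(x)|>d$, then $f_v(x)=0$.
- If $x$ has no dead block and $|D(x)|<d$, then $f_v(x)=1$.
- If $x$ is critical and $D=D(x)$, then
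$$f_v(x)=\mathbb I\big[x_{j,-v_j(D)}=1\text{ for all }j\in D\big]\oplus\big(\text{number of guards equal to }\star\bmod 2\big).$$

**Lemma A.1.** *For every table $v$:*

1. *If $x\in L$ and $D=D(x)$, then $f_v(x)=1$. Its only inclusion-minimal certificate consists of all features except $(j,v_j(D))$, $j\in D$.*
2. *At a noncritical $x$, the value and the active sets of $f_v$ do not depend on $v$. At a critical $x$, they depend only on $v(D(x))$.*
3. *An annotated source sample can be generated by reading at most one entry of $v$.*
4. *$\mu(L\mid f_v=1)\ge1-\varepsilon$.*

*Proof.* (1) Change the $d$ excepted features arbitrarily. No block dies, and the set of full blocks stays inside $D$. If that set shrinks, the value is 1. Otherwise the point is critical, its indicator is 1 and no guard is starred, so the value is again 1.

Every other feature lies in every certificate, because changing it alone can give value 0. We may star a guard, star $x_{j,-v_j(D)}$, turn the 1 of a single block into 0, or turn its 0 into 1.

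(2) If a subcube contains a critical point and leaves a guard free, then $f_v$ is not constant on it. Hence the subcube of a certificate of size at most $2k$ contains no critical point, and the collection of such certificates does not depend on $v$. At a noncritical $x$, the $2k$ block features form a certificate. This proves the first assertion.

Now let $x$ be critical. Suppose a subcube through $x$ contains a critical $z$ with $D(z)\ne D(x)$. Copying from $z$ into $x$ one block indexed by $D(x)\setminus D(z)$ gives value 1. Copying instead one indexed by $D(z)\setminus D(x)$ gives value 0. Both points lie in the subcube, so $f_v$ is nonconstant there for every $v$. On every other subcube through $x$, the function depends only on the entry $v(D(x))$.

(3) Let $v^+$ be the all-plus table. Let $\phi_v$ fix noncritical points. At a critical $x$, let it swap the two features of each block $j\in D(x)$ with $v_j(D(x))=-$. This involution preserves $\mu$ and satisfies $f_v\circ\phi_v=f_{v^+}$. So we may draw $y$, sample from $\mu(\cdot\mid f_{v^+}=y)$, apply $\phi_v$, and annotate using (2).

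(4) A block is single with probability $u\le2\alpha$. It is full and not dead with probability $t\ge\alpha^2$. The probability of no dead block and exactly $\ell$ full blocks is $W_\ell=\binom k\ell t^\ell u^{k-\ell}$. For $1\le\ell\le d$,
$$\frac{W_{\ell-1}}{W_\ell}=\frac{\ell}{k-\ell+1}\cdot\frac ut\le\frac d{k-d}\cdot\frac2\alpha\le7\alpha.$$
Therefore $W_d\ge(1-7\alpha)\sum_{\ell\le d}W_\ell\ge(1-7\alpha)\mu(f_v=1)$.

Given that $x$ is critical, its expected number of stars is at most $2d/(\alpha k^2)+(2k+1)/k^2=o(1)$. Hence $\mu(L)=(1-o(1))W_d\ge(1-8\alpha)\mu(f_v=1)$. ∎

### A.3 Lemma A.2 and Proof

Put $s_j(z)=\mathbb I[z_{j,+}=1]-\mathbb I[z_{j,-}=1]$. For $w\in\{\pm\}^k$, define
$$H_w(z)=\sum_{j=1}^k\Big(\mathbb I[z_{j,+}=z_{j,-}=1]+w_js_j(z)\Big).$$
For a set $\mathcal W\subseteq\{\pm\}^k$, let $\theta_{\mathcal W}(z)=\mathbb I[\max_{w\in\mathcal W}H_w(z)\ge2\lambda]$. Set $N=\lceil e^{\alpha^4k/8}\rceil$ and $\gamma=\alpha^4/100$.

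**Lemma A.2.** *Let $1\le|\mathcal W|\le N$, and let $f_m=f_v$ for any table $v$.*

1. *$\mu(\theta_{\mathcal W}=1)\le e^{-\gamma p}$.*
2. *With probability $1-o(1)$ over a negative source sample $x$, the model $\theta_{\mathcal W}$ vanishes on all of $\mathcal Q(x)$.*
3. *Let $x\in L$ and $D=D(x)$, and suppose $v(D)=w|_D$ with $w\in\mathcal W$. Every $z\in\mathcal Q(x)$ with $\theta_{\mathcal W}(z)=0$ satisfies*
$$\sum_{j\notin D}w_js_j(z)<-\lambda.\tag{1}$$

*Proof.* Under $\mu$, the summands of $H_w$ are independent, lie in $[-1,1]$, and have mean $\alpha^2$. Thus
$$\mu\Big(\max_{w\in\mathcal W}H_w\ge2\lambda-4\Big)\le Ne^{-(\lambda-4)^2/(2k)}\le e^{-\gamma p},$$
which proves item 1.

Outside a set of measure at most $(2\alpha)^k$, a point has a dead block. It is then negative and its active set has size at most 2, so a perturbation changes each $H_w$ by at most 4. Since $\mu(f_v=0)=1-o(1)$, the same display gives item 2, uniformly in $v$ and $\mathcal W$.

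For item 3, Lemma A.1(1) gives $z_{j,w_j}=1$ for all $j\in D$. The $j$th summand of $H_w(z)$ is then 1, whatever the other feature of the block is. Consequently
$$2\lambda>H_w(z)\ge3\lambda+\sum_{j\notin D}w_js_j(z).\qquad∎$$

### A.4 Theorem 3.2 and Proof

*Proof.* Draw $w^1,\dots,w^N$ independently and uniformly from $\{\pm\}^k$. Independently for each $d$-set $D$, draw a uniform index $a(D)\in[N]$. Set
$$w^D=w^{a(D)},\qquad v(D)=w^D|_D,\qquad f_m=f_v,\qquad\theta=\theta_{\{w^1,\dots,w^N\}}.$$
Items 1 and 2 follow from the two lemmas.

Fix a procedure with budget $q\le e^{\gamma p}$, and count each sample among its own copies. By Lemma A.1(2–3), the samples and all query answers can be generated by reading at most $q$ entries of $v$. Let $\mathcal E$ be the event that some copy $z$ of some sample $x\in L$ satisfies (1), with $D=D(x)$ and $w=w^D$.

Compare this with an ideal experiment in which all the vectors $w^D$ are independent and uniform. In the real experiment, draw $a(D)$ when its entry is first read, and draw $w^a$ when the index $a$ first appears. Unless two entries read receive the same index, each receives a fresh uniform vector. The experiments can thus be coupled to agree on the samples, the outputs, and the whole vector $w^D$ of every entry read, except with probability $q^2/N$.

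In the ideal experiment, the coordinates $w^D_j$ with $j\notin D$ are jointly independent of the table, the samples and the outputs. Conditioned on these, the left side of (1) is a sum of at most $k$ independent uniform signs. Each copy therefore satisfies (1) with probability at most $e^{-\lambda^2/(2k)}$. In the real experiment we obtain
$$\Pr(\mathcal E)\le q^2/N+qe^{-\alpha^4k/2}=o(1).$$

Outside $\mathcal E$, Lemma A.2(3) shows that no sample in $L$ contributes to $\widehat R(\theta)$. Positive samples outside $L$ contribute at most $\varepsilon/2$ in expectation, by Lemma A.1(4). Negative samples contribute $o(1)$, by Lemma A.2(2). Hence $\mathbb E\widehat R(\theta)\le\varepsilon/2+o(1)\le\varepsilon$. ∎

### A.5 Theorem 3.3 and Proof

Take security parameter $\kappa=\lceil\sqrt k\rceil$. The assumptions provide three tools.

- A pseudorandom generator $G:\{0,1\}^\kappa\to\{\pm\}^k$ (Håstad et al., 1999).
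- A puncturable pseudorandom function $F_K$ from subsets of $[k]$ to $\{0,1\}^\kappa$ (Boneh and Waters, 2013; Sahai and Waters, 2014). For any fixed $D$, a punctured key evaluates $F_K$ away from $D$. Given that key, $F_K(D)$ is indistinguishable from uniform.
- A functionality-preserving obfuscator whose outputs on equivalent circuits of equal size are indistinguishable.

*Proof.* Set $w^D=G(F_K(D))$ and $v(D)=w^D|_D$. Publish the circuit that evaluates $f_v$ using an obfuscation of $D\mapsto v(D)$, padded to the size needed below. Let $\theta=\theta_{\mathcal W}$, where $\mathcal W$ is the range of $G$. Since $2^\kappa\le N$, both lemmas apply.

Fix any $x\in L$, and write $D=D(x)$ and $w=w^D$. The procedure's input is determined by $x$, $w|_D$ and the obfuscated circuit. Let $\mathcal E$ be the event that $x$ or one of the outputs satisfies (1). Given $w$, this event can be tested in polynomial time. Make three successive changes.

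1. Obfuscate instead a circuit containing only the key punctured at $D$ and the hardwired answer $w|_D$. It computes the same function.
2. Replace $F_K(D)$ by a uniform seed in the definition of $w$.
3. Replace $w$ by a uniform vector.

These changes alter $\Pr(\mathcal E)$ negligibly, by the security of the obfuscator, of $F$, and of $G$, respectively. Security is nonuniform, so the bound is uniform over $x\in L$.

After the last change, the coordinates of $w$ outside $D$ are independent of the procedure's input. Thus $\Pr(\mathcal E)\le\mathrm{poly}(k)\,e^{-\alpha^4k/2}$ in that experiment, and $\Pr(\mathcal E)$ is negligible in the original one.

The law of a positive sample conditioned on $L$ is $\mu(\cdot\mid L)$ for every table. The last paragraph of A.4 now gives $\mathbb E\widehat R(\theta)\le\varepsilon/2+o(1)\le\varepsilon$. ∎

### A.6 Theorem 3.4 and Proof

*Proof.* Identify each binary string with its set of ones. The following parameters are local to this proof:
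$$s=\lceil p^{0.6}\rceil,\quad b=\lceil p^{0.42}\rceil,\quad\Delta=\lceil p^{0.45}\rceil,\quad U=\lceil p^{0.55}\rceil,\quad N=\lceil e^{p^{0.2}}\rceil,\quad h=\tfrac p2-s-b.$$

Let $\pi(t)=\binom{h+t}s/\binom{2h}s$. In a universe of size $2h$, this is the probability that an $s$-set lies inside an $(h+t)$-set when either one is fixed and the other is uniform. It is nondecreasing in $t$, and
$$e^{s/p}\le\frac{\pi(t+1)}{\pi(t)}=\frac{h+t+1}{h+t+1-s}\le e^{3s/p}\qquad(|t|\le2U).\tag{2}$$
Put $K=\lceil1/(N\pi(0))\rceil$. Since $\pi(0)\le2^{-s}\le1/N$, we have $1\le NK\pi(0)\le2$.

**Construction.** Independently for each $a\in[N]$, draw a uniform set $C_a\subseteq[p]$ of size $2(s+b)$. Then draw independent uniform $s$-subsets $T_{a,1},\dots,T_{a,K}$ of its complement. Define
$$f_m(x)=\mathbb I\big[T_{a,i}\subseteq x\text{ and }|x\cap C_a|\ge s\text{ for some }a,i\big],$$
$$g(z)=\mathbb I\big[|z|\ge p/2-2\Delta,\text{ or }|z\cap C_a|<s\text{ for some }a\big].$$

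The function $f_m$ is a monotone DNF with terms $T_{a,i}\cup J$, where $J\subseteq C_a$ and $|J|=s$. If $A$ is a certificate at a positive $x$, then $A\cap x$ is positive and so contains a term. All terms have size $2s$. The active sets at a positive $x$ are therefore exactly the terms it contains.

Call $x$ *regular* if $s\le|x\cap C_a|\le s+2b$ for every $a$. For every realization,
$$\mu(x\text{ is not regular})\le2Ne^{-b^2/(s+b)}\le e^{-p^{0.2}}.\tag{3}$$

**Closeness to majority.** Suppose $x$ is positive through $(a,i)$ and $|x|<p/2-\Delta$. Then $|x\setminus C_a|\le h-(\Delta-b)$. Conditioning on $|x\setminus C_a|$, summing over $(a,i)$ and using (2), we get for every realization
$$\mu\big(f_m=1,\ |x|<p/2-\Delta\big)\le NK\pi(b-\Delta)\le2e^{-(\Delta-b)s/p}\le e^{-p^{0.05}/2}.\tag{4}$$

Next fix the sets $C_a$ and a regular $x$ with $|x|\ge p/2+\Delta$. Then $|x\setminus C_a|\ge h+\Delta-b$ for all $a$. Over the choice of the $T_{a,i}$,
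$$\Pr(f_m(x)=0)\le\exp\big(-NK\pi(\Delta-b)\big)\le\exp\big(-e^{(\Delta-b)s/p}\big)=o(1).$$
By Markov's inequality, with probability $1-o(1)$ the negative points of this kind have measure $o(1)$.

The band $\big||x|-p/2\big|\le2\Delta$ has measure $O(\Delta/\sqrt p)=o(1)$. Together with (3) and (4), this proves item 1 for $f_m$ with probability $1-o(1)$. For $g$, item 1 follows from (3) and the same band estimate.

**What an editor must achieve.** Fix an editor $\Phi$. If $A\subseteq x$, every point of $\mathcal Q(x,A)$ has the form $x\setminus S$ with $S\subseteq A$. For disjoint $s$-subsets $T,J$ of $x$, call $(x,T,J)$ *exposed* if some output $x\setminus S$ of $\Phi(x,T\cup J)$ satisfies
$$|S|\ge\Delta\quad\text{and}\quad|S\cap J|\le|S|/4.$$

Let $x$ be regular with $|x|\ge p/2-\Delta$, so that $g(x)=1$. Suppose $T_{a,i}\cup J$ is an active set at $x$, with $J\subseteq C_a$, and $(x,T_{a,i},J)$ is not exposed. Then every output $z=x\setminus S$ has $g(z)=1$:

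- If $|S|<\Delta$, then $|z|\ge p/2-2\Delta$.
- If $|S|\ge\Delta$, then $|z\cap C_a|\le s+2b-\Delta/4<s$.

The editor sees only $x$ and $T\cup J$. Fix these and split the union uniformly into $T$ and $J$. For each output, $|S\cap J|$ is hypergeometric with mean $|S|/2$, so it is at most $|S|/4$ with probability at most $e^{-|S|/8}$. Hence, for every $x$,
$$\text{the fraction of pairs }(T,J)\text{ with }(x,T,J)\text{ exposed is at most }Me^{-\Delta/8}.\tag{5}$$

**One component.** Let $Y_a$ be the measure of the set of $x$ satisfying all of the following:

- $|x|\le p/2+U$;
- $|x\cap C_a|\le s+2b$;
- $(x,T_{a,i},J)$ is exposed for some $T_{a,i}\subseteq x$ and some $s$-set $J\subseteq x\cap C_a$.

The variable $Y_a$ depends only on component $a$, so the $Y_a$ are independent. Each such $x$ contains some $T_{a,i}$ and has $|x\setminus C_a|\le h+U+b$. By (2),
$$0\le Y_a\le\eta:=K\pi(U+b)\le e^{4p^{0.15}}/N.$$

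To bound the mean, fix $i$ and an $x$ with $|x|\le p/2+U$. For disjoint $s$-subsets $T,J$ of $x$, put
$$\omega(T,J)=\Pr\big(T_{a,i}=T,\ J\subseteq C_a,\ |x\cap C_a|\le s+2b\big).$$
The construction is invariant in law under permutations of the elements of $x$, so $\omega$ is constant over these pairs. Its total is
$$\mathbb E\left[\mathbb I\big[T_{a,i}\subseteq x,\ s\le|x\cap C_a|\le s+2b\big]\binom{|x\cap C_a|}s\right]\le p^{2b}\pi(U+b).$$
Apply (5), sum over $i$ and average over $x$. This gives
$$\mathbb EY_a\le\eta\,p^{2b}Me^{-\Delta/8}\le\eta/N,$$
because $\log N+2b\log p+\log M=o(\Delta)$.

**All editors.** Since $e^u\le1+2u$ on $[0,1]$, independence gives $\mathbb E\exp(\sum_aY_a/\eta)\le e^2$. Hence
$$\Pr\Big(\sum_aY_a>2M\eta\Big)\le e^{2-2M}.$$
By a union bound over $\mathfrak F$, with probability $1-o(1)$ every editor satisfies $\sum_aY_a\le2M\eta\le e^{-p^{0.1}}$. Fix a realization for which this and item 1 both hold.

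For a given editor, a positive $x$ can violate item 2 only if it is irregular, has $|x|<p/2-\Delta$, has $|x|>p/2+U$, or is counted by some $Y_a$. These points have total measure at most
$$e^{-p^{0.2}}+e^{-p^{0.05}/2}+e^{-2p^{0.1}}+e^{-p^{0.1}}.$$
Dividing by $\mu(f_m=1)=\frac12+o(1)$ proves item 2. Finally, the target error of $y\wedge g$ is $\frac12\mu(g=0)=\frac14+o(1)$. ∎
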